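# A SHORT PROOF OF THE ORACLE-ORDER RATE FOR ADAPTIVE PAIRWISE-FEEDBACK SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A KL-regularized response policy can be sampled by a Markov chain driven by pairwise comparisons. When several prompts share one feedback budget, the CTM scheduler of Anonymous (2027) decides which chain to advance from estimates of their sampling difficulties. The main theorem of that work bounds the objective gap after $T$ rounds by $O(T^{-1/2})$ in expectation and $O_p(T^{-1})$ in probability.

We give a short proof of the stronger statement that the expected gap is $O(T^{-1})$. This implies both rates and answers a question left open in that work. The algorithm and assumptions are unchanged. The proof uses one contraction inequality for positive matrices and one deviation inequality for transition counts. It does not require the estimates or the allocation to converge.

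## 1 INTRODUCTION

Suppose that each of several prompts has finitely many candidate responses, and that quality can be observed only by comparing two of them. Anonymous (2027) runs one comparison-driven Markov chain per prompt and reports its visit frequencies as the policy. A scheduler, CTM, divides the updates among the chains. The sample sizes therefore depend on the same trajectories that determine the output, and this dependence is the obstacle to bounding the objective gap.

The main result of that paper, its Theorem 4.4, handles the dependence by identifying the limiting allocation. Its proof shows in turn that the transition counts, kernel estimates, difficulty estimates, and allocation proportions have the right almost-sure behavior. A separate argument controls the occupation error uniformly over sample sizes.

The limiting allocation is not needed for the rate. It is enough that each prompt receives some fixed fraction of the budget, and this holds whenever the entries of the estimated kernels stay away from zero. The true kernels are positive and the estimator has a pseudocount, so such a lower bound holds with high probability from the first round on.

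### 1.1 Contributions

- **A shorter proof.** We derive the main theorem from two elementary lemmas, each proved in a few lines. Applied to the estimated kernels, they bound the sample sizes from below. Applied to the true kernels, they bound the occupation errors from above. No result of the source paper is assumed.
- **A stronger conclusion.** The argument gives a tail bound at every horizon and an expected gap of order $T^{-1}$. This is the order of the oracle allocation, which Anonymous (2027, Section 6) lists as open. We do not address the oracle's leading constant.

### 1.2 Related work

**Comparison-driven sampling.** The model, the algorithms, and Propositions 2.1 and 3.1 are due to Anonymous (2027), whose proof is the only earlier proof of the theorem that we know. We keep its centered transition counts and its use of $\mathrm{KL}\le\chi^2$. Section 4.2 compares the two arguments.

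**Adaptive allocation.** Cumulative tracking and its rounding bound come from Garivier & Kaufmann (2016, Lemma 15). Étoré & Jourdain (2010) study plug-in optimal allocation for stratified sampling. The closest work in method is Talebi & Maillard (2019), who obtain high-probability guarantees for allocating samples among Markov chains using smoothed transition estimates. Their scheduler is optimistic and their loss concerns transition matrices. For independent observations, Yagouti et al. (2026) prove asymptotic guarantees for tracking strictly positive targets with regularized estimates and no forced exploration.

**Contraction and concentration.** Both of our tools are classical. Lemma 3.2 combines Doeblin's contraction, used as in the perturbation bounds of Seneta (1988), with the eigenvalue formula for Kemeny's constant (see Hunter, 2012). Glynn & Ormoneit (2002) prove concentration under Doeblin's condition at a fixed sample size. Lemma B.1 is a line-crossing form of Hoeffding's inequality (Hoeffding, 1963; Blackwell, 1997; Howard et al., 2020). Our contribution is the observation that these two tools replace the whole convergence analysis of CTM.

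## 2 PROBLEM FORMULATION

**Prompts and pairwise feedback.** There are $M$ prompts, forming a set $\mathcal X$, with weights $f_x>0$ that sum to one. Prompt $x$ has a response set $\mathcal S_x$ of finite size $K_x\ge2$, a strictly positive reference distribution $q_x$, and an unknown utility $r_x:\mathcal S_x\to\mathbb R$. Given the past, a comparison favors $s$ over $s'$ with probability
$$p_x(s,s')=\frac{e^{r_x(s)}}{e^{r_x(s)}+e^{r_x(s')}}.$$
We write distributions as row vectors, $e_s$ for the point mass at $s$, and $\mathbf 1$ for the all-ones column.

**Policy objective.** Fix an integer $m\ge1$ and put $\widetilde\tau=1/m$. The value of a policy collection $\pi=(\pi_x)$ is
$$J(\pi)=\sum_x f_x\Big[\sum_s\pi_x(s)r_x(s)-\widetilde\tau\,\mathrm{KL}(\pi_x\|q_x)\Big].$$
The target policy is $\pi_x^*(s)=q_x(s)e^{mr_x(s)}/Z_x$, where $Z_x$ is the normalizing constant.

**Proposition 2.1 (Objective-gap identity).** *For every $\pi$,*
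$$J(\pi^*)-J(\pi)=\widetilde\tau\sum_x f_x\,\mathrm{KL}(\pi_x\|\pi_x^*).$$

Appendix A.1 contains the verification.

## 3 SINGLE-PROMPT SAMPLER

An update of prompt $x$ draws a proposal from $q_x$. A proposal different from the current response is accepted exactly when it wins $m$ fresh comparisons against that response. The transition kernel is therefore determined by
$$P_x(s,s')=q_x(s')\,p_x(s',s)^m\qquad(s\ne s').$$

**Proposition 3.1 (Positivity and stationarity).** *All entries of $P_x$ are positive, and $\pi_x^*P_x=\pi_x^*$.*

**Returned policy.** Let $C_x^{(i)}$ be the response after $i$ updates of prompt $x$, with $C_x^{(0)}$ arbitrary. The occupation policy is
$$\widehat\pi_{x,n}=\frac1n\sum_{i=1}^n e_{C_x^{(i)}}\quad(n\ge1),\qquad \widehat\pi_{x,0}=e_{C_x^{(0)}}.$$

**Local difficulty.** For a positive stochastic $K\times K$ matrix $A$ with stationary distribution $\pi$, set
$$d(A)=\operatorname{tr}\big[(I-A+\mathbf 1\pi)^{-1}\big]-1-\frac{K-1}{2}.$$
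A lower bound on the entries of $A$ controls both the distance to stationarity and the difficulty.

**Lemma 3.2 (Positive kernels).** *Let $A$ be a stochastic $K\times K$ matrix, $K\ge2$, with stationary distribution $\pi$ and all entries at least $\eta>0$. Then*

*(a) $\eta\|\mu-\pi\|_1\le\|\mu-\mu A\|_1$ for every distribution $\mu$;*

*(b) $\eta/4\le d(A)\le K/\eta$.*

Both results are proved in Appendix A.

## 4 ADAPTIVE ALLOCATION ACROSS PROMPTS

### 4.1 The CTM scheduler

We recall Algorithm 2 of Anonymous (2027), indexing all counts by the global round $t$.

**Estimating kernels and difficulties.** During the first $t$ rounds, prompt $x$ receives $N_x(t)$ updates, of which $V_{x,t}(s,s')$ go from $s$ to $s'$. Let $V_{x,t}(s)=\sum_{s'}V_{x,t}(s,s')$. For a fixed $\alpha>0$, the estimates are
$$\widehat P_{x,t}(s,s')=\frac{V_{x,t}(s,s')+\alpha q_x(s')}{V_{x,t}(s)+\alpha},\qquad \widehat d_x^+(t)=\max\big\{d(\widehat P_{x,t}),(t+1)^{-1/2}\big\}.$$

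**Tracking the targets.** With $\varepsilon_t=(t+1)^{-1/2}$, define
$$\widehat\omega_x(t)=\frac{\sqrt{f_x\widehat d_x^+(t)}}{\sum_y\sqrt{f_y\widehat d_y^+(t)}},\qquad \bar\omega_x(t)=(1-\varepsilon_t)\widehat\omega_x(t)+\frac{\varepsilon_t}{M},\qquad Q_x(t)=\sum_{u=0}^{t-1}\bar\omega_x(u).$$
Round $t+1$ updates a prompt that maximizes the deficit $Q_x(t+1)-N_x(t)$, with a fixed rule for ties. The output after $T$ rounds is $\widehat\pi_T=(\widehat\pi_{x,N_x(T)})_x$, and its gap is $\Delta_T=J(\pi^*)-J(\widehat\pi_T)$.

### 4.2 Guarantees for CTM

The instance enters our bound through the constants
$$\delta=\min_{x,s,s'}\min\{P_x(s,s'),\,q_x(s),\,\alpha q_x(s),\,f_x\}>0,\qquad L=\sum_xK_x^2,\qquad C=324\,\widetilde\tau\,\delta^{-17}.$$
We have not tried to optimize $C$.

**Theorem 4.1 (Objective-gap guarantees).** *Run CTM from arbitrary initial responses. For every integer $T\ge1$ and every $z\ge1$,*
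$$\mathbb P\Big(\Delta_T>\frac{Cz^3}{T}\Big)\le4Le^{-z},\qquad \mathbb E[\Delta_T]\le\frac{C(1+24L)}{T}.\tag{1}$$
*In particular, $\mathbb E[\Delta_T]=O(T^{-1/2})$ and $\Delta_T=O_p(T^{-1})$. For fixed $m$, the same rates hold in the comparison budget $B=mT$.*

The last two sentences are Theorem 4.4 of Anonymous (2027).

*Proof sketch.* Outside an event of probability at most $4Le^{-z}$, the transition counts satisfy one deviation inequality at two values of its parameter. The first keeps every estimated transition probability above a multiple of $1/z$. By Lemma 3.2(b), every prompt then receives at least a multiple of $T/z$ updates, up to rounding. The second, with Lemma 3.2(a), bounds the unnormalized occupation error by a multiple of $\sqrt{zT}$. Dividing and squaring gives $z^3/T$. The full proof is in Appendix B. □

**Comparison with the original proof.** The table lists what each argument needs beyond the common setup and the rounding bound. Numbers in the middle column refer to Anonymous (2027).

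| Task | Original proof | This proof |
|---|---|---|
| Transition counts | Martingale strong law and Poisson equation (Lemma D.1) | One exponential supermartingale |
| Sample sizes | Kernel consistency, continuity of $d$, forced exploration, Cesàro limits (Proposition 4.2, Lemma 4.3) | Contraction for $\widehat P_{x,t}$ |
| Occupation error | Poisson decomposition, Doob's $L^2$ inequality, dyadic blocks (Lemma D.3) | The same contraction for $P_x$ |
| The two rates | A separate sample-size bound for each | One tail bound |

**Forced exploration.** The proof uses only that $\varepsilon_t\in[0,1]$ and that the floor in $\widehat d_x^+(t)$ is at most one. Theorem 4.1 therefore remains true if forced exploration and the floor are both removed.

## 5 CONCLUSION

CTM attains the oracle's $T^{-1}$ order in expectation because its estimated kernels stay away from zero. The argument relies on entrywise positivity of the true kernels, which holds for every instance of the model. It does not recover the separate consistency results of Anonymous (2027), and its constant is crude. Matching the oracle's leading constant would require information about the limiting allocation, which this proof does not use.

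## A PROOFS FOR THE OBJECTIVE AND THE LOCAL SAMPLER

### A.1 Verifying the gap identity and the stationary law

*Proof of Proposition 2.1.* Since $r_x(s)=\widetilde\tau\log\big(Z_x\pi_x^*(s)/q_x(s)\big)$, the bracket in the definition of $J$ equals $\widetilde\tau\log Z_x-\widetilde\tau\,\mathrm{KL}(\pi_x\|\pi_x^*)$. Subtract this from its value at $\pi_x^*$ and sum with weights $f_x$. □

*Proof of Proposition 3.1.* The off-diagonal entries are positive by their formula, and $P_x(s,s)\ge q_x(s)>0$. For $s\ne s'$, the quantity
$$\pi_x^*(s)P_x(s,s')=\frac{q_x(s)q_x(s')}{Z_x}\big(e^{-r_x(s)}+e^{-r_x(s')}\big)^{-m}$$
is symmetric in $s$ and $s'$. This is detailed balance, which implies stationarity. □

### A.2 Bounding positive kernels

*Proof of Lemma 3.2.* Let $H\subset\mathbb C^K$ be the space of row vectors whose entries sum to zero. It is invariant under $u\mapsto uA$. On $H$, the matrix $A$ acts as $A-\eta\mathbf 1\mathbf 1^\top$, which is nonnegative with row sums $1-K\eta$. Hence
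$$\|uA\|_1\le(1-\eta)\|u\|_1\qquad(u\in H).\tag{2}$$
Taking $u=\mu-\pi$ gives $\|\mu-\mu A\|_1=\|u-uA\|_1\ge\eta\|u\|_1$, which is (a).

Let $\lambda_2,\dots,\lambda_K$ be the eigenvalues of $A$ on $H$, with algebraic multiplicity. By (2), $|\lambda_j|\le1-\eta$. The matrix $I-A+\mathbf 1\pi$ fixes $\pi$ and acts as $I-A$ on $H$, so
$$d(A)=\sum_{j=2}^K\Big(\frac1{1-\lambda_j}-\frac12\Big)=\sum_{j=2}^K\frac{1-|\lambda_j|^2}{2\,|1-\lambda_j|^2}.$$
The second equality takes real parts, using that $d(A)$ is real. Since $1-|\lambda_j|\le|1-\lambda_j|\le1+|\lambda_j|$, each term of the last sum lies in $[\eta/4,\,1/\eta]$. This proves (b). □

## B PROOF FOR THE ADAPTIVE ALLOCATION

**Theorem 4.1 (restated).** *For every $T\ge1$ and $z\ge1$, we have $\mathbb P(\Delta_T>Cz^3/T)\le4Le^{-z}$ and $\mathbb E[\Delta_T]\le C(1+24L)/T$. The rates $O(T^{-1/2})$ in expectation and $O_p(T^{-1})$ follow, as do the same rates in $B=mT$.*

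*Proof.* The definition of $\delta$ gives $M\le1/\delta$ and $2\le K_x\le1/\delta$. Stationarity gives $\pi_x^*(s)\ge\delta$. Define the centered counts
$$D_{x,t}(s,s')=V_{x,t}(s,s')-P_x(s,s')V_{x,t}(s).$$
Fix $T$ and $z$. By Lemma B.1 below and a union bound, with probability at least $1-4Le^{-z}$,
$$|D_{x,t}(s,s')|\le\frac\theta2V_{x,t}(s)+\frac z\theta\qquad\text{for all }x,s,s',t\text{ and both }\theta\in\big\{\delta,\sqrt{z/T}\big\}.\tag{3}$$
Steps 1 and 2 are deterministic consequences of (3).

**Step 1: Bound the sample sizes from below.** Take $\theta=\delta$. Since $P_x(s,s')\ge\delta$, we get $V_{x,t}(s,s')\ge\frac\delta2V_{x,t}(s)-\frac z\delta$. Using $\alpha q_x(s')\ge\delta$ and $q_x(s')\ge\delta$,
$$V_{x,t}(s)+\alpha\le\frac2\delta V_{x,t}(s,s')+\frac{2z}{\delta^2}+\alpha\le\frac{3z}{\delta^3}\big(V_{x,t}(s,s')+\alpha q_x(s')\big).$$
Thus every entry of every $\widehat P_{x,t}$ is at least $\eta:=\delta^3/(3z)$. Lemma 3.2(b) gives $\eta/4\le\widehat d_x^+(t)\le1/(\delta\eta)$, because the floor is at most one. Therefore
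$$\widehat\omega_x(t)\ge\frac{\sqrt{\delta\eta/4}}{M\sqrt{1/(\delta\eta)}}=\frac{\delta\eta}{2M}\ge\frac{\delta^5}{6z}.$$
The same lower bound holds for $1/M$, and hence for $\bar\omega_x(t)$.

In each round the deficits sum to one, so the selected prompt has a positive deficit. As each $Q_y$ is nondecreasing, induction gives $N_y(t)\le Q_y(t)+1$ for all $y$ and $t$. Summing over $y\ne x$ and using $\sum_yN_y(T)=\sum_yQ_y(T)=T$, we obtain
$$N_x(T)+M\ge Q_x(T)\ge\frac{\delta^5T}{6z}.\tag{4}$$

**Step 2: Bound the occupation errors from above.** Take $\theta=\sqrt{z/T}$. Since $V_{x,T}(s)\le T$, we get $|D_{x,T}(s,s')|\le\frac32\sqrt{zT}$.

Fix $x$, and write $n=N_x(T)$ and $\mu=\widehat\pi_{x,n}$. The vector of arrival counts is $\sum_sV_{x,T}(s,\cdot)=n\mu$. The vector of departure counts is $(V_{x,T}(s))_s=n\mu+b$, where $b=e_{C_x^{(0)}}-e_{C_x^{(n)}}$. Both formulas also hold when $n=0$. Summing the definition of $D_{x,T}$ over $s$ therefore gives
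$$n(\mu-\mu P_x)=\sum_sD_{x,T}(s,\cdot)+bP_x.$$
By Lemma 3.2(a), it follows that $\delta n\|\mu-\pi_x^*\|_1\le\frac32K_x^2\sqrt{zT}+2$. Also $M\|\mu-\pi_x^*\|_1\le2/\delta$. Using $2\le K_x\le1/\delta$ and $zT\ge1$, we conclude that
$$(n+M)\,\|\mu-\pi_x^*\|_1\le\frac{3\sqrt{zT}}{2\delta^3}+\frac4\delta\le\frac{3\sqrt{zT}}{\delta^3}.\tag{5}$$

**Step 3: Divide and integrate.** On the event (3), dividing (5) by (4) gives $\|\mu-\pi_x^*\|_1\le18\,\delta^{-8}z^{3/2}T^{-1/2}$. By $\log a\le a-1$,
$$\mathrm{KL}(\mu\|\pi_x^*)\le\sum_s\frac{(\mu(s)-\pi_x^*(s))^2}{\pi_x^*(s)}\le\frac{\|\mu-\pi_x^*\|_1^2}{\delta}\le\frac{324\,z^3}{\delta^{17}\,T}.$$
Proposition 2.1 now gives $\Delta_T\le Cz^3/T$ on this event, which proves the tail bound. Since $z\ge1$ was arbitrary,
$$\mathbb E\Big[\frac{T\Delta_T}{C}\Big]=\int_0^\infty3z^2\,\mathbb P\Big(\frac{T\Delta_T}{C}>z^3\Big)\,dz\le1+12L\int_0^\infty z^2e^{-z}\,dz=1+24L.$$
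This implies the $O(T^{-1/2})$ rate, and Markov's inequality gives $\Delta_T=O_p(T^{-1})$. Substituting $T=B/m$ gives the rates in $B$. □

It remains to prove the deviation bound used in (3). We use Ville's inequality (Ville, 1939): a nonnegative supermartingale $(W_t)$ with $W_0=1$ satisfies $\mathbb P(\exists t:W_t\ge a)\le1/a$ for every $a>0$. This is Markov's inequality for the process stopped when it first reaches $a$.

**Lemma B.1 (Transition counts).** *Fix $x,s,s'$ and $\theta,z>0$. With probability at least $1-2e^{-z}$,*
$$|D_{x,t}(s,s')|\le\frac\theta2V_{x,t}(s)+\frac z\theta\qquad\text{for all }t\ge0.$$

*Proof.* Write $D_t=D_{x,t}(s,s')$ and $V_t=V_{x,t}(s)$. The history through round $t$ determines whether round $t+1$ updates prompt $x$ from state $s$. If it does not, then $D$ and $V$ are unchanged. If it does, then $V$ increases by one, and $D$ changes by a variable $\xi\in[-1,1]$ with conditional mean zero. By convexity, the conditional mean of $e^{\pm\theta\xi}$ is at most $\cosh\theta\le e^{\theta^2/2}$. Hence both processes $\exp(\pm\theta D_t-\theta^2V_t/2)$ are nonnegative supermartingales that start at one. Apply Ville's inequality to each with $a=e^z$. □
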